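# Minimax Sample Complexity of LQR from Static-Gain Rollouts with Stochastic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order policy gradient methods for the linear quadratic regulator (LQR) learn from noisy rollouts of static gains. We determine how many time steps any method needs to find an $\epsilon$-optimal gain from such rollouts, at fixed confidence and as $\epsilon\to0$. The noise is Gaussian, and the weights and covariances are known. The plant lies in a fixed compact set of controllable systems with nonempty interior and a known common stabilizing gain. If only empirical costs are observed, the answer is $\Theta(\epsilon^{-1/2})$. The lower bound allows arbitrary gains, and stabilizing gains attain it. If the probing gains must have cost at most a sufficiently large $\Gamma$, the answer is $\Theta(\epsilon^{-1/2}+(\Gamma\epsilon)^{-1})$. If states are observed, and the gains must be stabilizing and obey a fixed, sufficiently large norm bound, the answer is $\Theta(\epsilon^{-1/(2\nu)})$ with $\nu=n-\lfloor\kappa/2\rfloor$. Here $n$ is the state dimension and $\kappa$ is the largest controllability index in the set, assumed to be attained in its interior. For $n\ge3$, discarding the states therefore changes the exponent. All constants depend on the set of plants.

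## I. INTRODUCTION

The LQR is the standard test case for the statistical efficiency of policy optimization. Following [2], many methods apply a static gain for some time, record the resulting cost, and choose the next gain. Song and Iannelli [1] analyze this protocol for the average-cost problem with Gaussian process noise. Their policy gradient descent (PGD) uses only empirical costs, while their natural policy gradient (NPG) also uses the states. Up to logarithms, both guarantees call for $\epsilon^{-8}$ rollouts of length $\epsilon^{-2}$, and the requirements grow with the cost of the current gain. We ask how far these guarantees can be improved by any use of the same experiments.

For related formulations, the best upper bounds are of order $1/\epsilon$ up to logarithms. They hold for two-point methods [3], [4], for methods that perturb the input [5], [6], and for certainty equivalence [7]. Matching lower bounds are known when the excitation available to the learner is bounded [8], [9], [10], [11]. Tu and Recht [8] also separate particular model-free and model-based algorithms, by factors of dimension and horizon. These lower bounds do not settle our question, because stabilizing gains can amplify the process noise without limit.

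Systems close to instability are known to be easier to estimate. Least squares converges at rate $1/T$ at a simple unit root, and faster in some directions at a multiple root [12]. Intermediate rates and finite-sample versions appear in [13], [14], [15]. These works observe the states of one fixed system. The idea of learning a plant by raising a gain to the edge of stability goes back to Ziegler and Nichols [16]. The controllability index is known to govern the dimension dependence of learning to control [17]. We know of no earlier result on the optimal rate when the learner may itself steer the closed loop toward instability.

In this work we find that rate under Assumption 1 below, which requires known weights and covariances and a known compact set of controllable plants. Our main lower bound says that no choice of gains, stabilizing or not, lets empirical costs produce an $\epsilon$-optimal controller in $o(\epsilon^{-1/2})$ steps. We match it with a learner whose gains are all stabilizing with high probability, and we obtain the full trade-off with the permitted cost of those gains. For observed states and bounded stabilizing gains, we find the exact exponent, which depends on the controllability index. Both learners estimate the plant, so they are not policy gradient methods. They show what the data of such methods can support.

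### Notations

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho$ is the spectral radius. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the data of Assumption 1 and on the gain bound, when one is imposed. The symbols $\gtrsim$, $\mathcal O$, $\Omega$ and $\Theta$ follow the same convention. The space of real polynomials of degree at most $j$ is $\mathbb R_j[X]$.

The Hellinger distance is defined by $d_H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. It satisfies $\mathrm{TV}\le\sqrt2\,d_H$ and $d_H^2\le\mathrm{KL}/2$ [18].

## II. PRELIMINARIES

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_w),\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent noise. We call $\theta=[A\ B]$ the plant. For a gain $K$, put $A_K=A+BK$ and $Q_K=Q+K^\top RK$. If $\rho(A_K)<1$, the average cost is $C_\theta(K)=\mathrm{Tr}(Q_K\Sigma_K)$, where $\Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top$. Otherwise $C_\theta(K)=\infty$. The minimizer is $K_\theta^*$, and $K$ is $\epsilon$-optimal if $C_\theta(K)\le C_\theta(K_\theta^*)+\epsilon$.

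The controllability index of $\theta$ is the least $j$ for which $[B\ AB\ \cdots\ A^{j-1}B]$ has rank $n$.

**Assumption 1.** The matrices $Q,R,\Sigma_w,\Sigma_0\succ0$ are known. The plant belongs to a known compact set $\mathcal P\subset\mathbb R^{n\times(n+m)}$ of controllable plants, all stabilized by a known gain $K_0$. The largest controllability index $\kappa$ on $\mathcal P$ is attained at an interior point of $\mathcal P$.

Every sufficiently small closed ball around a controllable plant is such a set.

### A. Rollouts and learners

A *rollout* $(K,l)$ applies $u_t=Kx_t$ and generates $x_0,\dots,x_{l-1}$. It starts from $x_0\sim\mathcal N(0,\Sigma_0)$. The learner may instead request $x_0=0$, as the baseline estimator of [1] does. Each rollout uses fresh randomness. A *state learner* observes all the states. A *cost learner* observes only

$$\hat C=\frac1l\sum_{t=0}^{l-1}x_t^\top Q_Kx_t .$$

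A learner chooses its rollouts adaptively, possibly at random, and then outputs a gain. It has *budget* $T$ if the rollout lengths always sum to at most $T$. It is *$(\epsilon,\delta)$-correct under a constraint* if, for every $\theta\in\mathcal P$, with probability at least $1-\delta$, all its probing gains satisfy the constraint and its output is $\epsilon$-optimal.

Throughout, $\delta\le1/4$, and $\epsilon$ is below a threshold that depends only on the same data as the constants.

### B. Properties of $C$

Let $P$ be the stabilizing solution of the Riccati equation. For stabilizing $K$, completing the square gives

$$C_\theta(K)-C_\theta(K_\theta^*)=\mathrm{Tr}\big[\Sigma_K(K-K^*_\theta)^\top(R+B^\top PB)(K-K^*_\theta)\big].\tag{2}$$

Since $\Sigma_K\succeq\Sigma_w$, every $\epsilon$-optimal gain is within $\mathcal O(\sqrt\epsilon)$ of $K^*_\theta$.

The derivative of the Riccati equation in $P$ is the Lyapunov operator of a stable matrix. By the implicit function theorem, $K^*$ is real-analytic in $(A,B,R)$ wherever $(A,B)$ is stabilizable. As $P=Q$ at $A=0$,

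$$K^*_{[A\ B]}=-G^{-1}B^\top QA+\mathcal O(\|A\|^2),\qquad G:=R+B^\top QB.\tag{3}$$

Analyticity and (2) also show that $K^*_{\hat\theta}$ has excess cost $\mathcal O(\|\hat\theta-\theta\|^2)$ for $\hat\theta$ near $\theta$, as in [7]. For the upper bounds it thus suffices to estimate $\theta$ within a small multiple of $\sqrt\epsilon$.

### C. Two reductions

The substitution $x_t\mapsto(-1)^tx_t$ shows that $\theta$ and $-\theta$ have the same cost function and the same law of $\hat C$. A cost learner may therefore treat either one as the true plant.

**Lemma 1 (Coarse Localization).** Fix $\eta>0$ and a closed ball around $K_0$, of positive radius, whose gains stabilize all of $\mathcal P$. Using these gains and a budget $\mathcal O_\eta(\log(1/\delta))$, a cost learner can find $\bar\theta\in\mathcal P$ with $\min_\pm\|\bar\theta\pm\theta\|_F\le\eta$, with probability at least $1-\delta$. A state learner can achieve $\|\bar\theta-\theta\|_F\le\eta$.

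Appendix A contains the proof. The lemma reduces the upper bounds to a local problem. Suppose that for each $\theta_\circ=[A_\circ\ B_\circ]\in\mathcal P$ we have a learner that works on some ball around $\theta_\circ$. Finitely many of the balls with halved radii cover $\mathcal P$. Lemma 1, with $\eta$ equal to the smallest halved radius, then selects a suitable center.

The second reduction is the classical passage to a single input. Choose $K_\circ$ so that $A_\circ+B_\circ K_\circ$ has distinct eigenvalues inside the unit circle. By the Hautus test, there is a basis $g_1,\dots,g_m$ of $\mathbb R^m$ such that

$$(\bar A,b):=(A+BK_\circ,\ Bg)$$

is controllable for each basis vector $g$ and all $\theta$ near $\theta_\circ$. We call the family of gains $K_\circ+gk^\top$, $k\in\mathbb R^n$, a *slice*.

Put $a(z)=\det(zI-\bar A)$ and $v(z)=\mathrm{adj}(zI-\bar A)b$. Then

$$\bar Av(z)+ba(z)=zv(z),\qquad \det(zI-\bar A-bk^\top)=a(z)-k^\top v(z).\tag{4}$$

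By controllability, $a$ and the entries of $v$ form a basis of $\mathbb R_n[X]$. A slice therefore realizes each monic characteristic polynomial exactly once.

## III. LEARNING FROM EMPIRICAL COSTS

### A. Lower bounds

Large gains can make the empirical cost extremely sensitive to the plant. The next lemma identifies a direction in which this cannot happen, namely a common rescaling of $A$ and $B$.

**Lemma 2 (Sensitivity to Rescaling).** Let $\mu_\tau$ be the law of $\hat C$ for a rollout $(K,l)$ of the plant $e^\tau\theta$. For every $\theta$, $K$, $l$ and $\tau$,

$$d_H(\mu_0,\mu_\tau)\le4\,n\,l\,|\tau|.$$

The proof, in Appendix B, uses no stability assumption and no bound on $K$. The lemma yields the first part of the following theorem.

**Theorem 1 (Lower Bounds).** Let Assumption 1 hold.

(a) Every $(\epsilon,1/4)$-correct cost learner has $T\gtrsim\epsilon^{-1/2}$, even if its gains are unconstrained.

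(b) Every cost or state learner that is $(\epsilon,1/4)$-correct under the constraint $C_\theta(K)\le\Gamma$ has $T\gtrsim(\Gamma\epsilon)^{-1}$.

Part (b) is the usual information bound for limited excitation [9], [10], with its dependence on $\Gamma$ kept explicit.

Remark 1 of [1] points out that the algorithms there can run without knowing the weights. For a cost learner, this rules out any rate better than $1/\epsilon$.

**Proposition 1 (Unknown Input Weight).** Modify Assumption 1 so that the input weight is only known to lie in $\{e^\tau R:|\tau|\le1\}$. A cost learner that is $(\epsilon,1/4)$-correct for all these weights has $T\gtrsim\epsilon^{-1}$, even if its gains are unconstrained.

Both statements are proved in Appendix C.

### B. A matching learner

At distance $\gamma$ from a regular point of the stability boundary, the cost is of order $1/\gamma$. A rollout of length proportional to $1/\gamma$ measures this cost, and hence the distance, to a small relative error. The next lemma shows that finitely many such measurements determine the plant locally. We identify plants with vectors in $\mathbb R^d$, where $d=n(n+m)$.

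**Lemma 3 (Reciprocal Cost at the Boundary).** For controllable $\theta_\circ$, there are gains $K_1,\dots,K_d$ with $\rho(A_\circ+B_\circ K_j)=1$, and analytic functions $\psi_j(\theta,K)$ defined near $(\theta_\circ,K_j)$, with the following properties.

(i) The function $\psi_j$ equals $1-\rho(A_K)$ times a positive analytic function, and it equals $1/C_\theta(K)$ wherever it is positive. On its domain, $\|A_K^t\|\lesssim\rho(A_K)^t$.

(ii) Each $\nabla_K\psi_j(\theta_\circ,K_j)$ is nonzero, and the matrix $J$ with rows $\nabla_\theta\psi_j(\theta_\circ,K_j)$ is invertible.

The proof is in Appendix D. By (ii) and the implicit function theorem, there are continuous maps $K_j(\vartheta,\gamma)$, defined near $(\theta_\circ,0)$, such that

$$K_j(\theta_\circ,0)=K_j,\qquad\psi_j\big(\vartheta,K_j(\vartheta,\gamma)\big)=\gamma .$$

Both of our algorithms use a large constant $L$, a number of stages $N$, and the confidence levels $\Lambda_i=\log(8d/\delta)+N-i$. If a step is undefined, the algorithm halts and outputs $K_0$.

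**Algorithm 1 (Learning from costs near the boundary).** Input: a center $\theta_\circ$, a radius $r_0$ and a cost limit $\Gamma$. Set $\theta_0=\theta_\circ$. For $i=0,\dots,N-1$:

1. Put $r_i=2^{-i}r_0$, $\gamma_i=\max\{4\|J\|r_i,\,2/\Gamma\}$ and $l_i=\lceil L\Lambda_i\gamma_i/r_i^2\rceil$.
2. For $j=1,\dots,d$, run the rollout $(K_j(\theta_i,\gamma_i),l_i)$ and record $\hat C_j$.
3. Set $\theta_{i+1}=\theta_i+J^{-1}\big(1/\hat C_j-\gamma_i\big)_{j=1}^d$.

Output $K^*_{\theta_N}$.

**Theorem 2 (Upper Bound from Costs).** Under Assumption 1 there are constants $\Gamma_0$ and $\bar K_0$ with the following property. For every $\Gamma\in[\Gamma_0,\infty]$, localization followed by Algorithm 1 is $(\epsilon,\delta)$-correct under the constraints $\rho(A_K)<1$, $\|K\|\le\bar K_0$ and $C_\theta(K)\le\Gamma$, with budget

$$T\lesssim\Big(\frac1{\sqrt\epsilon}+\frac1{\Gamma\epsilon}\Big)\log\frac1\delta .$$

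With probability at least $1-\delta$, the sum of $l\,C_\theta(K)$ over all rollouts is also $\mathcal O(\epsilon^{-1}\log(1/\delta))$.

Appendix E gives the proof. The last bound does not depend on $\Gamma$, so raising the cost limit shortens the experiment without raising the order of its total cost.

## IV. LEARNING FROM STATE TRAJECTORIES

In this section the constraint is

$$\rho(A_K)<1,\qquad\|K\|\le\bar K,\tag{5}$$

for a fixed $\bar K$. When $m=1$, the stabilizing gains are bounded uniformly over $\mathcal P$ by (4), so for large $\bar K$ the constraint is stability alone. Put

$$s=\lfloor\kappa/2\rfloor,\qquad\nu=n-s .$$

### A. Lower bound

**Theorem 3 (Lower Bound from States).** Under Assumption 1, every state learner that is $(\epsilon,1/4)$-correct under (5) has $T\gtrsim\epsilon^{-1/(2\nu)}$.

The proof, in Appendix F, constructs one perturbation of the plant that acts through $(A_K^2-I)^sx_t$ for every $K$. This factor damps the roots at $\pm1$. A nonreal root cannot compensate, because it shares the $n$ available dimensions with its conjugate.

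### B. A matching learner

The learner moves all closed-loop eigenvalues toward $+1$, and in a separate run toward $-1$. An $n$-fold eigenvalue is very sensitive to model error. The proof shows that each stage estimates the sensitive directions accurately enough for the next stage to remain stable.

**Algorithm 2 (Learning from states near a multiple root).** Input: a center $\theta_\circ$. For each $g\in\{g_1,\dots,g_m\}$ and $\sigma\in\{1,-1\}$, set $\hat A=A_\circ+B_\circ K_\circ$ and $\hat b=B_\circ g$. Then, for $i=0,\dots,N$:

1. Put $\gamma=2^{-i}$. Choose $k$ so that all eigenvalues of $\hat A+\hat bk^\top$ equal $\sigma(1-\gamma)$.
2. Run the gain $K_\circ+gk^\top$ for $l=\lceil L\Lambda_i/\gamma\rceil$ transitions.
3. Regress $x_{t+1}$ on $x_t$ by least squares to obtain $\hat F$, and set $\hat A=\hat F-\hat bk^\top$.

Finally, compute the least-squares estimate $\hat\theta$ from the $2m$ rollouts with $i=N$, and output $K^*_{\hat\theta}$.

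**Theorem 4 (Upper Bound from States).** Let Assumption 1 hold and let $\bar K$ be sufficiently large. Localization followed by Algorithm 2 is $(\epsilon,\delta)$-correct under (5), with budget

$$T\lesssim\epsilon^{-1/(2\nu)}\log(1/\delta).$$

The proof is in Appendix G.

### C. Comparison of the two kinds of data

The table collects the results for $\delta=1/4$, $\Gamma\ge\Gamma_0$ and sufficiently large $\bar K$.

| Observation | Constraint on gains | Minimal budget |
|---|---|---|
| Costs or states | $C_\theta(K)\le\Gamma$, with $\Gamma$ fixed | $\Theta(\epsilon^{-1})$ |
| Costs | $C_\theta(K)\le\Gamma$, uniformly in $\Gamma$ | $\Theta(\epsilon^{-1/2}+(\Gamma\epsilon)^{-1})$ |
| Costs | (5), or none | $\Theta(\epsilon^{-1/2})$ |
| States | (5) | $\Theta(\epsilon^{-1/(2\nu)})$ |

For the algorithms of [1], with parameters chosen from the observed data and the prior knowledge, this has three consequences.

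- **Cost level.** As long as the probing gains stay in a fixed sublevel set, neither PGD nor NPG can improve on $1/\epsilon$. Reaching $\epsilon^{-1/2}$ requires probing costs of order at least $\epsilon^{-1/2}$.
- **Tuning and variance reduction.** No step size, exploration radius, rollout length or baseline computed from empirical costs can take PGD below $\epsilon^{-1/2}$.
- **State measurements.** For $n\ge3$ we have $\nu\ge2$, so states improve the exponent. With $n=5$ and $m=4$, the dimensions of the aircraft example in [1], and the generic index $\kappa=2$, the two rates are $\epsilon^{-1/2}$ and $\epsilon^{-1/8}$.

## V. CONCLUSIONS

We determined the optimal dependence on accuracy for learning the LQR from static-gain rollouts under Assumption 1, both from empirical costs and, with bounded stabilizing gains, from states. The constants come partly from compactness and may be very large. The fast rates also rely on resets and on exact linearity at large state amplitudes. The optimal dependence on dimension and confidence remains open, as does the exponent for a learner that sees only the empirical covariance of each rollout.

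## APPENDIX: PROOFS

### A. Proof of Lemma 1

The mean $f_{K,l}(\theta)=\mathbb E_\theta\hat C$ is a polynomial in $(\theta,K)$. Suppose that $\theta,\theta'\in\mathcal P$ have equal means for all $l$ and all $K$ in the ball. Then the means agree for every $K$. Gelfand's formula gives $f_{K,l}^{1/(2l)}\to\max\{1,\rho(A_K)\}$, so

$$\max\{1,\rho(A+BK)\}=\max\{1,\rho(A'+B'K)\}\quad\text{for all }K.$$

Take $K=tgk^\top$ for arbitrary $g$ and $k$, divide by $t$, and let $t\to\infty$. This gives the polynomial identity $(k^\top Bg)^2=(k^\top B'g)^2$, so $B'=\pm B$. After changing the sign of $\theta'$ if necessary, $B'=B$.

If $k^\top Bg>0$ and $t$ is large, both closed loops have a simple positive dominant eigenvalue. These eigenvalues coincide, and their common value $z(t)$ tends to infinity. It satisfies

$$k^\top(z(t)I-A)^{-1}Bg=1/t=k^\top(z(t)I-A')^{-1}Bg .$$

The two rational functions of $z$ therefore agree, for an open set of $(k,g)$. Hence $A^jB=A'^jB$ for all $j$, and controllability gives $A=A'$.

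By compactness, finitely many of the $f_{K,l}$ separate, with a common positive margin, all pairs in $\mathcal P$ with $\min_\pm\|\theta'\pm\theta\|_F\ge\eta$. The corresponding $\hat C$ are uniformly subexponential. Thus $\mathcal O_\eta(\log(1/\delta))$ repetitions estimate their means to a third of the margin, and any $\bar\theta\in\mathcal P$ that fits the estimates to this accuracy will do.

A state learner applies the same argument to $\mathbb E[x_1x_0^\top]=(A+BK)\Sigma_0$, which also determines the sign. ∎

### B. Proof of Lemma 2

We have $l\hat C=\|\Phi_\tau\omega\|^2$, where $\omega$ is standard Gaussian and $\Phi_\tau$ is block lower triangular with blocks

$$(\Phi_\tau)_{tj}=Q_K^{1/2}(e^\tau A_K)^{t-j}\Sigma_{(j)}^{1/2},\qquad0\le j\le t<l .$$

Here $\Sigma_{(0)}=\Sigma_0$, and $\Sigma_{(j)}=\Sigma_w$ for $j\ge1$. If $x_0=0$, delete the first block row and column. In either case $\Phi_\tau$ is invertible.

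Let $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$ be its squared singular values, so that $l\hat C$ has the law of $\sum_i\lambda_i(\tau)\omega_i^2$. Since $d_H\le1$, we may assume $l|\tau|\le1/2$.

**Step 1: motion of the singular values.** Let $\Pi_k$ project onto the blocks with index at least $k$. The matrix $D_k=\Pi_k\Phi-\Phi\Pi_k$ retains exactly the blocks with $j<k\le t$. Hence

$$\dot\Phi=\sum_{k=1}^{l-1}D_k,\qquad\operatorname{rank}D_k\le n,$$

where the dot is the derivative in $\tau$. The rank bound follows from $A_K^{t-j}=A_K^{t-k}A_K^{k-j}$.

By Rellich's theorem, an analytic one-parameter family of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors [19, Ch. II, §6]. Applied to $\Phi^\top\Phi$, it gives an analytic singular value decomposition whose ordering changes at finitely many points of our interval.

For an index set $\mathcal I$, let $U$ and $V$ contain the corresponding left and right singular vectors, and let $S$ be the diagonal matrix of singular values. Then

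$$U^\top D_kV=U^\top(\Pi_k-\tfrac12I)U\,S-S\,V^\top(\Pi_k-\tfrac12I)V .$$

This matrix has norm at most $\|S\|$ and rank at most $\min\{n,|\mathcal I|\}$. The absolute values of its diagonal entries sum to at most its nuclear norm, hence to at most $\min\{n,|\mathcal I|\}\|S\|$. The derivatives of the singular values are the diagonal entries of $U^\top\dot\Phi V$. Therefore

$$\sum_{i\in\mathcal I}|\dot\lambda_i|\le2l\min\{n,|\mathcal I|\}\max_{i\in\mathcal I}\lambda_i .$$

Write $\lambda_i=\lambda_i(0)$ and $\lambda_i'=\lambda_i(\tau)$. Integrating first for singletons and then for $\mathcal I=\{i>5\}$ gives

$$|\log(\lambda_i'/\lambda_i)|\le2l|\tau|,\qquad\sum_{i>5}|\lambda_i'-\lambda_i|\le2e\,nl|\tau|\,\lambda_5.\tag{6}$$

**Step 2: the small weights.** First replace $\lambda_i$ by $\lambda_i'$ for all $i>5$, if there are any. Condition on $(\omega_i)_{i>5}$ and on the direction of $(\omega_1,\dots,\omega_5)$. The two sums then become translates of $\alpha\chi_5^2$ for some $\alpha\ge\lambda_5$. They differ by the shift $W=\sum_{i>5}(\lambda_i'-\lambda_i)\omega_i^2$.

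The $\chi_5^2$ density $f$ satisfies $\int f'^2/f=1/2$, so

$$d_H^2(\chi_5^2,\chi_5^2+h)\le\tfrac12h^2\int\big((\sqrt f)'\big)^2=h^2/16 .$$

Minkowski's inequality gives $\mathbb EW^2\le3(\sum_{i>5}|\lambda_i'-\lambda_i|)^2$. By joint convexity of $d_H^2$ and (6), this replacement moves the law by at most $(\sqrt3e/2)\,nl|\tau|$ in $d_H$.

**Step 3: the five largest weights.** For $h=\log(\lambda'/\lambda)$,

$$d_H^2\big(\mathcal N(0,\lambda),\mathcal N(0,\lambda')\big)=1-\cosh(h/2)^{-1/2}\le h^2/16.\tag{7}$$

By (6), subadditivity over products and data processing, replacing the remaining weights moves the law by at most $(\sqrt5/2)\,l|\tau|$. The lemma follows because $(\sqrt3e+\sqrt5)/2<4$. ∎

### C. Proofs of Theorem 1 and Proposition 1

We use Le Cam's two-point method [18] in the following form.

**Lemma 4 (Two Instances).** Consider a smooth curve of problem instances, indexed by $\tau$ and permitted for small $|\tau|$, with $\partial_\tau K^*|_{\tau=0}\ne0$. Let $p\ge1$. Suppose that, for $|\tau|\le1$, every rollout whose gain meets the constraint of instance $0$ has observation laws satisfying $d_H^2\le\alpha\tau^2l^p$ between instances $0$ and $\tau$. Then every $(\epsilon,1/4)$-correct learner has $\alpha T^p\gtrsim1/\epsilon$.

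*Proof.* By (2), we can take $\tau$ of order $\sqrt\epsilon$ so that no gain is $\epsilon$-optimal for both instances. Consider the event that all probing gains meet the constraint of instance $0$ and the output is $\epsilon$-optimal for instance $0$. Its probability is at least $3/4$ under instance $0$ and at most $1/4$ under instance $\tau$. Neither probability changes if we halt the learner, with no output, just before it violates that constraint.

For the halted learner with remaining budget $t$, the two laws of the remaining transcript satisfy $d_H^2\le\alpha\tau^2t^p$. This follows by induction on $t$. Indeed, $d_H^2$ for a pair of variables is at most its value for the first plus the supremum of its conditional values for the second, and $l^p+(t-l)^p\le t^p$. Thus $1/2\le\mathrm{TV}\le(2\alpha\tau^2T^p)^{1/2}$. ∎

**Choice of the curve.** Take an interior plant $[A\ B]$ with $B^\top QA\ne0$. The pair $(\beta A,B)$ is stabilizable for every real $\beta$, so

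$$D(\beta)=\partial_\tau K^*_{e^\tau[\beta A\ B]}\big|_{\tau=0}$$

is analytic on $\mathbb R$. By (3), $D'(0)=-2G^{-1}RG^{-1}B^\top QA\ne0$, so the zeros of $D$ are isolated. A suitable $\beta$ near $1$ gives an interior plant $\theta$ at which $K^*$ has nonzero derivative along $\theta_\tau=e^\tau\theta$.

**Theorem 1(a).** Combine Lemmas 2 and 4, with $p=2$ and $\alpha=16n^2$.

**Theorem 1(b).** For any two plants, the laws of the states in a rollout satisfy

$$\mathrm{KL}=\frac12\sum_{t=0}^{l-2}\mathbb E_{\theta_0}\left\|\Sigma_w^{-1/2}(\theta_\tau-\theta_0)\begin{bmatrix}x_t\\u_t\end{bmatrix}\right\|^2.\tag{8}$$

If $\Sigma_0\preceq c\Sigma_w$ with $c\ge1$, then $\mathbb E[x_tx_t^\top]\preceq c\Sigma_K$ for all $t$. Each summand is therefore $\mathcal O(\tau^2\Gamma)$. Apply Lemma 4 with $p=1$ and $\alpha=\mathcal O(\Gamma)$.

**Proposition 1.** Keep the plant fixed and use the weights $e^\tau R$. The same argument with (3) gives a plant at which $\partial_\tau K^*\ne0$. In the semidefinite order, $Q_K$ changes by a factor between $e^{-|\tau|}$ and $e^{|\tau|}$. So does each weight $\lambda_i$ of Appendix B. By (7), $d_H^2\le nl\tau^2/16$, and Lemma 4 applies with $p=1$. ∎

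### D. Proof of Lemma 3

Call a gain in one of the slices *critical* if its closed loop at $\theta_\circ$ has spectral radius $1$, attained only by one simple real eigenvalue or by one simple conjugate pair.

**Construction of $\psi$.** Near a critical gain, these eigenvalues and their spectral projectors are analytic in $(\theta,K)$, and the other eigenvalues stay in a smaller disc. This gives $\|A_K^t\|\lesssim\rho^t$. Insert the spectral decomposition into $C=\sum_t\|Q_K^{1/2}A_K^t\Sigma_w^{1/2}\|_F^2$ and sum the geometric series. For $\rho<1$ we obtain

$$C=\frac{\alpha}{1-\rho^2}+\beta,$$

where $\alpha>0$ and $\beta$ are analytic on a full neighborhood. For a nonreal pair $z,\bar z$, this uses $z^2\ne1$.

The function $\psi=(1-\rho^2)/(\alpha+\beta(1-\rho^2))$ satisfies (i), and $\nabla\psi=-2\nabla\rho/\alpha$ at the critical point. Within a slice the roots can be moved radially, so $\nabla_K\psi\ne0$.

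It remains to show that the vectors $\nabla_\theta\rho$, over all critical gains, span $\mathbb R^d$. Let $\Delta=[\Delta_A\ \Delta_B]$ be orthogonal to all of them. Fix a slice, and let a dot denote differentiation along $\Delta$. Define a linear map $M:\mathbb R_n[X]\to\mathbb R_{n-1}[X]$ by $Ma=\dot a$ and $Mv=\dot v$, entry by entry.

By (4), a closed-loop polynomial $p$ has $\dot p=Mp$, and a simple root $z$ has $\dot z=-(Mp)(z)/p'(z)$. Orthogonality means that $\mathrm{Re}(\dot z/z)=0$ at the dominant roots of each critical gain.

**Real roots.** Take $p=(X\mp1)f$, where $f$ is monic of degree $n-1$ with roots in the open unit disc. Then $(Mp)(\pm1)=0$. Such $f$ span $\mathbb R_{n-1}[X]$, so for all $p\in\mathbb R_n[X]$ and either sign,

$$p(\pm1)=0\ \Longrightarrow\ (Mp)(\pm1)=0.\tag{9}$$

**Nonreal roots, for $n\ge2$.** For nonreal $z$ with $|z|=1$, put

$$\pi_z=X^2-(z+z^{-1})X+1,\qquad \mathcal Lf=z^{-1}\big(M(\pi_zf)\big)(z).$$

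Since $(\pi_zf)'(z)=(z-\bar z)f(z)$, orthogonality gives $\mathrm{Im}\big(\mathcal Lf\cdot\overline{f(z)}\big)=0$ for monic $f$ of degree $n-2$ with roots in the open disc. This quadratic form in $f$ vanishes on an open cone, hence on all of $\mathbb R_{n-2}[X]$.

We claim that $\mathcal Lf=\mu(z)f(z)$ for a real number $\mu(z)$ independent of $f$. This is immediate for $n=2$. For $n\ge3$, evaluation at $z$ maps onto $\mathbb C$, and polarization shows that $\mathcal L$ vanishes on its kernel. So $\mathcal L$ induces a real-linear map of $\mathbb C$ for which every nonzero vector is an eigenvector. Such a map is a real scalar.

Taking $f=X^{n-2}$ gives

$$\mu(z)=z^{1-n}\Big[\big(M(X^n+X^{n-2})\big)(z)-(z+z^{-1})\big(MX^{n-1}\big)(z)\Big].$$

This Laurent polynomial has real coefficients and no power above $z^1$. It is real on the unit circle, so $\mu(z)=\mu_0+\mu_1(z+z^{-1})$. By (9), $\mu(1)=\mu(-1)=0$. Hence $\mu\equiv0$.

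**Conclusion.** We have shown that $Mp$ vanishes at every root of $p$ on the unit circle. Since $\deg Mp<n$, it follows that $Mp=0$ whenever $p$ has $n$ distinct roots there. The polynomials $(X-1)^j(X+1)^{n-j}$, $0\le j\le n$, are limits of such $p$ and form a basis. Thus $M=0$.

Differentiating the first identity in (4) now gives

$$(\Delta_A+\Delta_BK_\circ)v(z)+\Delta_Bg\,a(z)=0 .$$

By linear independence, both coefficients vanish. As $g$ ranges over a basis, $\Delta=0$. ∎

### E. Proof of Theorem 2

**Lemma 5 (Concentration near the Boundary).** Let $\xi_{t+1}=F\xi_t+Dw_t$ and $\xi_0=Dx_0$. Suppose that $\|D\|\le c_0$ and $\|F^t\|\le c_0(1-\gamma/c_0)^t$, with $c_0\ge1$ and $\gamma\in(0,1]$. Let $\Sigma_\infty$ be the stationary covariance. If $\Lambda\ge1$ and $l\ge\Lambda/\gamma$, then with probability at least $1-e^{-\Lambda}$,

$$\Big\|\sum_{t<l}\xi_t\xi_t^\top-l\Sigma_\infty\Big\|\lesssim\sqrt{\frac{\Lambda l}{\gamma^3}},\qquad\Big\|\sum_{t<l}w_t\xi_t^\top\Big\|\lesssim\sqrt{\frac{\Lambda l}{\gamma}} .$$

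The constants also depend on $c_0$.

*Proof.* Write the $i$th coordinate sequences of $(\xi_t)_{t<l}$ and $(w_t)_{t<l}$ as $X_i\omega$ and $W_i\omega$, with $\omega$ standard Gaussian. Summing the bounds on $\|F^t\|$ gives

$$\|X_i\|\lesssim1/\gamma,\qquad\|X_i\|_F^2\lesssim l/\gamma,\qquad\|W_i\|\lesssim1 .$$

The Hanson–Wright inequality [20, Thm. 6.2.1] states that

$$|\omega^\top M\omega-\mathrm{Tr}\,M|\lesssim\sqrt\Lambda\,\|M\|_F+\Lambda\|M\|$$

with probability at least $1-2e^{-\Lambda}$. Apply it to all the matrices $X_i^\top X_j$ and $W_i^\top X_j$, with $\Lambda+\log(4n^2)$ in place of $\Lambda$. Since $l\ge\Lambda/\gamma$, the deviations have the stated orders.

The sum $\sum_{t<l}w_t\xi_t^\top$ has mean zero. The mean of $\sum_{t<l}\xi_t\xi_t^\top$ differs from $l\Sigma_\infty$ by $\sum_{t<l}F^t(D\Sigma_0D^\top-\Sigma_\infty)(F^t)^\top$. This is $\mathcal O(\gamma^{-2})$, which the first bound absorbs. ∎

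**Choice of constants.** Put $\Psi_{\vartheta,\gamma}(\cdot)=\big(\psi_j(\cdot,K_j(\vartheta,\gamma))\big)_{j=1}^d$. By continuity, there is $\bar r\in(0,1]$ such that its Jacobian satisfies

$$\|I-J^{-1}D\Psi_{\vartheta,\gamma}(\vartheta')\|\le1/4\tag{10}$$

whenever $\vartheta$ and $\vartheta'$ are within $\bar r$ of $\theta_\circ$ and $0\le\gamma\le\bar r$. Let $r_0=\bar r/(2+4\|J\|)$ and $\Gamma\ge2/\bar r$, and assume $\|\theta-\theta_\circ\|_F\le r_0$.

**Induction.** Suppose $\|\theta_i-\theta\|_F\le r_i$, and write $\Psi=\Psi_{\theta_i,\gamma_i}$. Then (10) applies on the segment from $\theta_i$ to $\theta$. Every entry of $\Psi(\theta_i)$ equals $\gamma_i$, and

$$\|\Psi(\theta)-\Psi(\theta_i)\|\le2\|J\|r_i\le\gamma_i/2 .$$

By Lemma 3(i), each probing gain is stabilizing with $1-\rho\gtrsim\gamma_i$, and its true cost satisfies

$$\frac{2}{3\gamma_i}\le C_j\le\frac2{\gamma_i}\le\Gamma .$$

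For large $L$ we have $l_i\ge\Lambda_i/\gamma_i$. Except with probability $de^{-\Lambda_i}$, Lemma 5 then gives $|\hat C_j-C_j|\lesssim r_i/(\gamma_i^2\sqrt L)$ for all $j$. Since $r_i\lesssim\gamma_i$, a large $L$ ensures $\hat C_j\ge C_j/2$, and so

$$|1/\hat C_j-\Psi_j(\theta)|\lesssim r_i/\sqrt L .$$

The update can be written as

$$\theta_{i+1}-\theta=\big[\theta_i-\theta-J^{-1}(\Psi(\theta_i)-\Psi(\theta))\big]+J^{-1}\big(1/\hat C_j-\Psi_j(\theta)\big)_{j}.$$

The first term has norm at most $r_i/4$ by (10), and so does the second for large $L$. This completes the induction.

**Conclusion.** The failure probabilities sum to less than $\delta/2$, which leaves $\delta/2$ for localization. Take the least $N$ for which $r_N$ is below the required multiple of $\sqrt\epsilon$. Since $r_i=2^{N-i}r_N$,

$$\sum_i d\,l_i\lesssim\sum_i\Lambda_i\Big(\frac1{r_i}+\frac1{\Gamma r_i^2}\Big)\lesssim\Big(\frac1{\sqrt\epsilon}+\frac1{\Gamma\epsilon}\Big)\log\frac1\delta .$$

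Likewise, $\sum_il_i/\gamma_i\lesssim\sum_i\Lambda_i/r_i^2\lesssim\epsilon^{-1}\log(1/\delta)$, which bounds the total cost. Finally, choose $\Gamma_0$ and $\bar K_0$ large enough for the finitely many centers and for the gains of Lemma 1. ∎

### F. Proof of Theorem 3

**Lemma 6 (Growth after Filtering).** If $F$ is a real $n\times n$ matrix with $\rho(F)\le1$, and $2s\le n$, then

$$\|(F^2-I)^sF^t\|\le c\,(t+1)^{n-s-1}\quad\text{for all }t\ge0,$$

where $c$ depends only on $n$ and on a bound for $\|F\|$.

*Proof.* The matrix in question is the coefficient of $z^{t+2s}$ in

$$(1-z^2)^s(I-zF)^{-1}=\mathrm{adj}(I-zF)\,\frac{(1-z^2)^s}{\prod_{i=1}^n(1-\lambda_iz)},$$

where the $\lambda_i$ are the eigenvalues of $F$. The adjugate is a polynomial with bounded coefficients.

Select $s$ disjoint pairs $(\lambda,\mu)$ of eigenvalues, each either real or conjugate, and put $h_t=\sum_{i=0}^t\lambda^i\mu^{t-i}$. For $t\ge2$, the coefficient of $z^t$ in $(1-z^2)/((1-\lambda z)(1-\mu z))$ is

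$$h_t-h_{t-2}=\lambda^t+\mu^t-(1-\lambda\mu)h_{t-2}.$$

If $\lambda\mu\ge0$, let $r=\min\{|\lambda|,|\mu|\}$. The last term then has modulus at most $(1-r^2)\sum_{i\le t-2}r^i\le2$. If $\lambda\mu<0$, the sum $h_{t-2}$ alternates with monotone moduli, so $|h_{t-2}|\le1$. In both cases all coefficients are bounded by $4$.

The remaining $n-2s$ factors $1/(1-\lambda_iz)$ have coefficients bounded by $1$. A product of $n-s$ power series with bounded coefficients has $t$th coefficient $\mathcal O((t+1)^{n-s-1})$. ∎

Take an interior plant $[A\ B]$ of index $\kappa$. There is $y\ne0$ with $y^\top A^jB=0$ for $0\le j\le\kappa-2$. For every $K$, induction gives

$$y^\top A_K^j=y^\top A^j\quad(j<\kappa),\qquad y^\top A_K^\kappa=y^\top A^\kappa+y^\top A^{\kappa-1}BK .$$

Put $h^\top=y^\top A^{\kappa-1}B$ if $\kappa$ is even, and $h=0$ otherwise. With $b$ a nonzero column of $B$, define

$$\theta_\tau=[A\ B]+\tau\,b\,\big[\,y^\top(A^2-I)^s\quad h^\top\big].$$

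For every gain $K$ we then have

$$(\theta_\tau-\theta_0)\begin{bmatrix}x\\Kx\end{bmatrix}=\tau\,b\,y^\top(A_K^2-I)^sx .$$

Under (5), Lemma 6 gives $\mathbb E\|(A_K^2-I)^sx_t\|^2\lesssim(t+1)^{2\nu-1}$. By (8), $\mathrm{KL}\lesssim\tau^2l^{2\nu}$.

It remains to arrange that $K^*$ has nonzero derivative along the curve. Repeat the construction with $\beta A$ in place of $A$, keeping $y$ and $b$. The derivative is analytic in $\beta\in\mathbb R$. At $\beta=0$ the curve is $[(-1)^s\tau by^\top\ \ B]$. By (3), the derivative there is $(-1)^{s+1}G^{-1}B^\top Qb\,y^\top$, which is nonzero because $b^\top Qb>0$.

The derivative is therefore nonzero for some $\beta$ so close to $1$ that $[\beta A\ B]$ is interior. Lemma 4 with $p=2\nu$ finishes the proof. ∎

### G. Proof of Theorem 4

Assume $\|\theta-\theta_\circ\|_F\le r$, with $r$ to be chosen. The constants below are uniform on a small ball around $\theta_\circ$. Fix $g$ and $\sigma$, and let $\bar A,b,v,a$ refer to the true plant.

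**Step 1: scaled coordinates.** Expand

$$\begin{bmatrix}v(\sigma(1+z))\\a(\sigma(1+z))\end{bmatrix}=\sum_{j=0}^n\begin{bmatrix}v_j\\a_j\end{bmatrix}z^j,\qquad v_n=0,\quad a_n=\sigma^n .$$

Let $Z_\gamma$ have the columns $\gamma^{j+1-n}(v_j;a_j)$ for $0\le j\le n$, and let $V_\gamma$ be its upper left $n\times n$ block. By controllability $V_1$ is invertible, and $V_\gamma^{-1}=\mathrm{diag}(\gamma^{n-1-j})V_1^{-1}$ is bounded for $\gamma\le1$. Comparing coefficients in (4) gives

$$[\bar A\ b]\,Z_\gamma=\sigma V_\gamma\big([I\ 0]+\gamma[0\ I]\big).\tag{11}$$

Both blocks in parentheses are $n\times(n+1)$, and $[0\ I]$ represents a chain of integrators.

Parametrize $k$ by $h\in\mathbb R^n$ through

$$\begin{bmatrix}I\\k^\top\end{bmatrix}V_\gamma=Z_\gamma\begin{bmatrix}I\\h^\top\end{bmatrix}.$$

Equivalently, $k^\top=(a_0,\dots,a_{n-1})V_1^{-1}+\gamma\sigma^nh^\top V_\gamma^{-1}$, so bounded $h$ gives bounded gains.

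Let $\Delta=[\hat A-\bar A\ \ \hat b-b]$. For a small constant $\eta$, we show that every stage begins with

$$\|\Delta Z_\gamma\|\le\eta\gamma.\tag{12}$$

This holds at $\gamma=1$ if $r$ is small.

**Step 2: stability.** Under (12), the estimated model satisfies (11) with $[0\ I]$ replaced by $[0\ I]+E$, where

$$E=\sigma\gamma^{-1}V_\gamma^{-1}\Delta Z_\gamma=\mathcal O(\eta).$$

The algorithm therefore chooses the $h$ that places all eigenvalues of the pair $[0\ I]+E$ at $-1$. For small $\eta$, Ackermann's formula shows that this $h$ exists, is unique, and lies within $\mathcal O(\eta)$ of its value $h_0$ for $E=0$.

In the coordinates $\xi_t=V_\gamma^{-1}x_t$, the true dynamics are

$$\xi_{t+1}=\sigma(I+\gamma H)\xi_t+V_\gamma^{-1}w_t,$$

where $H$ is the companion matrix with last row $h^\top$. For $h=h_0$, the matrix $I+H$ is nilpotent. So for small $\eta$ there is a fixed induced norm in which $I+H$ has norm at most $1/2$. In that norm,

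$$I+\gamma H=(1-\gamma)I+\gamma(I+H)$$

has norm at most $1-\gamma/2$. Thus (5) holds for large $\bar K$, and Lemma 5 applies.

**Step 3: excitation.** Let $e$ be the last coordinate vector. The covariance of $V_\gamma^{-1}w_t$ dominates a constant multiple of $ee^\top$. Hence $\gamma\Sigma_\infty$ dominates a constant multiple of the solution $X$ of

$$HX+XH^\top+\gamma HXH^\top+ee^\top=0 .$$

For $0<\gamma\le1$ this is a stable discrete Lyapunov equation, and for $\gamma=0$ it is a stable continuous one. Its solution is continuous in $(h,\gamma)$, and it is positive definite because $(H,e)$ is controllable. By compactness, $\Sigma_\infty\succeq(c/\gamma)I$ for a constant $c>0$.

Put $\mathcal G=\sum_{t<l}\xi_t\xi_t^\top$ and $\mathcal W=\sum_{t<l}w_t\xi_t^\top$. For large $L$, Lemma 5 gives, with probability at least $1-e^{-\Lambda_i}$,

$$\mathcal G\succeq\frac{cl}{2\gamma}I,\qquad\|\mathcal W\mathcal G^{-1/2}\|\lesssim\sqrt{\Lambda_i}.\tag{13}$$

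**Step 4: the next stage.** The updated error $\Delta^+$ satisfies

$$\Delta^+Z_\gamma\begin{bmatrix}I\\h^\top\end{bmatrix}=(\hat F-\bar A-bk^\top)V_\gamma=\mathcal W\mathcal G^{-1}=\mathcal O(\gamma/\sqrt L).$$

The last column of $\Delta^+Z_\gamma$ is $\gamma\sigma^n(\hat b-b)=\mathcal O(\gamma r)$. Consequently,

$$\|\Delta^+Z_{\gamma/2}\|\le2^{n-1}\|\Delta^+Z_\gamma\|\lesssim\gamma(L^{-1/2}+r).$$

For large $L$ and small $r$, this is at most $\eta\gamma/2$, which proves (12) at the next stage. The failure probabilities over all stages and all $2m$ runs sum to less than $\delta/2$.

**Step 5: the runs cover all directions.** We claim that the vectors $(v_j;a_jg)$ with $0\le j\le s$, taken over all $g$ and $\sigma$, span $\mathbb R^{n+m}$. It suffices to check this at $\theta_\circ$, since it then holds uniformly nearby.

Suppose $(y;y')$ is orthogonal to all of them. As $a(\pm1)\ne0$, the row vector

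$$f(z)=y^\top(zI-\bar A)^{-1}B+y'^\top$$

vanishes to order $s+1$ at both $1$ and $-1$. With $\tilde y^\top=y^\top(\bar A^2-I)^{-s-1}$, it follows that

$$\frac{f(z)}{(z^2-1)^{s+1}}=\tilde y^\top(zI-\bar A)^{-1}B .$$

Indeed, both sides vanish at infinity and have at most simple poles, located at the eigenvalues of $\bar A$, with equal residues.

The left side is $\mathcal O(z^{-2s-2})$ at infinity, so $\tilde y^\top\bar A^jB=0$ for $j\le2s$. Feedback preserves the controllability index, and $2s\ge\kappa-1$. Hence $\tilde y=0$, then $y=0$, and finally $y'=0$.

**Step 6: the final estimate.** Let $\gamma=2^{-N}$. A fixed invertible change of regressors does not affect the fitted model, so we may regress on $(x_t;u_t-K_\circ x_t)$. In each final rollout this vector equals $Y\xi_t$, where column $j$ of $Y$ is

$$\gamma^{j+1-n}\big[(v_j;a_jg)+\mathcal O(\gamma)\big],\qquad0\le j\le n-1 .$$

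Since $s\le n-1$, Step 5 gives $\sum YY^\top\succeq c'\gamma^{2-2\nu}I$ for small $\gamma$ and a constant $c'>0$. Here and below, sums run over the $2m$ final rollouts. By (13) and $l\ge L\Lambda_N/\gamma$, the pooled Gram matrix $\bar{\mathcal G}=\sum Y\mathcal GY^\top$ satisfies

$$\|\bar{\mathcal G}^{-1/2}\|\lesssim\gamma^\nu/\sqrt{\Lambda_N}.$$

The least-squares error is $\sum\mathcal WY^\top\bar{\mathcal G}^{-1}$. Because $\|\mathcal G^{1/2}Y^\top\bar{\mathcal G}^{-1/2}\|\le1$, each summand has norm at most

$$\|\mathcal W\mathcal G^{-1/2}\|\,\|\bar{\mathcal G}^{-1/2}\|\lesssim\gamma^\nu .$$

Take the least $N$ for which $\gamma^\nu$ is below a sufficiently small multiple of $\sqrt\epsilon$. The output is then $\epsilon$-optimal, and the budget is

$$\mathcal O\Big(\sum_{i\le N}2^i\Lambda_i\Big)=\mathcal O\big(\epsilon^{-1/(2\nu)}\log(1/\delta)\big).\qquad∎$$
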